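# Incremental Learning with Example Memory and Feed-Back: Three Examples Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

An incremental learner reads positive examples one at a time and revises its last hypothesis. Two ways of strengthening it are known to be incomparable: it may store $k$ examples of its choice, or it may ask in each step whether $m$ elements of its choice have already appeared. Each resource yields an infinite hierarchy. We ask what a learner can do when it has *both*.

The answer has three parts. First, for indexable classes, one stored example and one query give exactly conservative learning, and further examples or queries add nothing. Second, three stored examples and one query suffice for every class of infinite recursively enumerable languages that is learnable in the limit. The number three is optimal, since two examples do not suffice with any fixed number of queries. Third, for recursively enumerable classes that may contain finite languages, no amount of either resource replaces a single unit of the other.

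Key words: inductive inference, incremental learning, bounded example memory, feed-back queries, Ramsey's theorem

## 1. INTRODUCTION

In Gold's [8] model, a learner receives an enumeration of a language and must converge to a description of it. It may reread all its data at any time. An *iterative* learner [18] sees only the current example and its own last hypothesis. Lange and Zeugmann [13] compared two extensions of iterative learning. With *bounded example memory*, due to Fulk, Jain and Osherson [7], the learner retains a fixed number of examples. With *feed-back*, it may ask whether an element has occurred before. They showed that the two extensions are incomparable and that both are weaker than conservative learning. They concluded that no single design of incremental learners is best.

Case, Jain, Lange and Zeugmann [3] proved that the number of queries induces an infinite hierarchy, too. For indexable classes of infinite languages it collapses, and one query gives all of learning in the limit. For classes of infinite recursively enumerable (r.e.) languages it remains infinite. Lange and Grieser [12] obtained collapses for indexable classes when negative data are supplied as well. Jain and Kinber [9] compared stored examples, queries and knowledge of the largest datum for learners that receive counterexamples. Recently, Kleinberg *et al.* [11] studied buffers of examples for language generation. The closest earlier combination of memory and queries that we know is due to Case *et al.* [4]. It concerns automatic families and learners computed by finite automata.

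We ask whether *some fixed number of examples together with some fixed number of queries dominates all these hierarchies*, and if so, what the least numbers are. The following table gives the answer.

| Target classes | Examples | Queries | Power reached | Source |
|---|---|---|---|---|
| indexable, infinite languages | 0 | 1 | learning in the limit | [3] |
| indexable | 1 | 1 | conservative learning | Theorem 1 |
| infinite r.e. languages | 3 | 1 | learning in the limit | Theorems 2, 3 |
| arbitrary r.e. languages | no bound suffices | no bound suffices | strict in both parameters | Theorem 5 |

Theorem 1 rests on an elementary idea, related to devices in [4, 9]: remember the largest datum and search the past below it. The main results are Theorems 2 and 3. For the upper bound, a stored *pair* of examples encodes an arbitrary internal state. This uses a recursive coloring that takes every color on every infinite r.e. set, in the tradition of Specker [17], Jockusch [10] and Cholak *et al.* [5]. For the lower bound, we steer many runs of a learner into the same memory contents. The use of shrinking infinite sets, and of finite configurations that succeed on one of two sides, is borrowed from the effective analysis of Ramsey's theorem (cf. Seetapun and Slaman [16]).

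Section 2 defines the model. Subsection 3.1 contains the simulations, and Subsections 3.2 and 3.3 contain the lower bounds. Section 4 lists open problems.

## 2. FORMALIZING THE COMBINED MODEL

The learning domain is $\mathbb N$. We fix an acceptable programming system $(\varphi_e)$, write $W_e$ for the domain of $\varphi_e$, and write $W_{e,t}$ for its part enumerated within $t$ steps. Cantor's pairing function is $\langle\cdot,\cdot\rangle$, and $\pi_1$ is its first projection. A *text* for a non-empty language $L$ is an infinite sequence with range $L$. A finite sequence $\sigma$ has range $\sigma^+$ and length $|\sigma|$. "Almost all" means all but finitely many.

A class is *indexable* if it has an enumeration with uniformly decidable membership. For such classes, hypotheses are interpreted in a suitably chosen indexable hypothesis space $(h_j)$, as in [13]. The superscript $re$ indicates that arbitrary classes of r.e. languages are admitted and that $j$ describes $W_j$.

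DEFINITION 1 (cf. [1, 8]). *A machine **learns** $L$ if on every text for $L$ its hypotheses converge to an index describing $L$. It is **conservative** if it abandons a hypothesis only after receiving a datum outside the language described. It is **set-driven** if its output depends only on the range of its input.*

The resulting learning types are $LIM$, $CONSV$ and $s\text{-}LIM$. A machine that learns $L$ has a *locking sequence* for $L$, that is, a sequence from $L$ after which no data from $L$ change its correct hypothesis [2]. We also need the following result.

PROPOSITION 1 (Lange and Zeugmann [14]). $s\text{-}LIM=CONSV$.

DEFINITION 2. *A **$(k,m)$-learner** works in stages. In Stage $n$ it receives the datum $x_n$, its last hypothesis, and its memory $S$. In Stage 0 there is no last hypothesis, and $S=\emptyset$. From these inputs it computes at most $m$ elements and is told which of them occur among $x_0,\dots,x_{n-1}$. It then computes a new hypothesis and a new memory $S'\subseteq S\cup\{x_n\}$ with $\mathrm{card}(S')\le k$. Only the hypotheses have to converge.*

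*By $HYB_{k,m}$ we denote the collection of classes learnable by a $(k,m)$-learner.*

Thus $HYB_{k,0}$ and $HYB_{0,1}$ are the types $BEM_k$ and $FB$ of [13].

## 3. RESULTS

### 3.1. *On the Strength of the Combination*

We begin with indexable classes. Neither resource alone reaches $CONSV$ there (cf. [3, 13]).

THEOREM 1. *$HYB_{k,m}=CONSV$ for all $k,m\ge1$.*

*Proof.* Claim 1. $CONSV\subseteq HYB_{1,1}$.

Let $M$ be conservative with respect to $(h_j)$. The new learner always stores the largest datum. Its hypotheses are codes of the following tuples, which yield an indexable hypothesis space.

- A *resting* tuple $(\sigma,j)$ describes $h_j$, and a resting tuple $(\sigma,\mathit{fin})$ describes $\sigma^+$.
- A *working* tuple $(\sigma,D,y,b)$ describes $\mathbb N$.

Stage 0. Output $(\varepsilon,\{x_0\},0,x_0)$, where $\varepsilon$ is the empty sequence.

Stage $n\ge1$. There are two cases.

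Case A. The last hypothesis is resting, with first component $\sigma$. Repeat it if it contains $x_n$. Otherwise output $(\sigma,\sigma^+\cup\{x_n\},0,b)$, where $b$ is the largest datum so far.

Case B. The last hypothesis is $(\sigma,D,y,b)$. Ask for $y$. Add $x_n$ to $D$, and add $y$ if the answer is positive. If $y<b$, output $(\sigma,D,y+1,b)$. Otherwise $D$ is the set of all data received, and we append $D\setminus\sigma^+$ to $\sigma$. Output $(\sigma,j)$ if $M$'s last hypothesis on $\sigma$ is some $j$ with $\sigma^+\subseteq h_j$, and $(\sigma,\mathit{fin})$ if not.

Let $L$ be a target. Every working phase ends. If there were infinitely many, the sequences $\sigma$ would form a text for $L$, on which $M$ converges to a correct $j$. The learner would then output some $(\sigma,j)$ and never leave it, a contradiction. Hence there is a final resting hypothesis, and it contains $L$. If it is $(\sigma,\mathit{fin})$, then $L=\sigma^+$. If it is $(\sigma,j)$, then $M$ keeps $j$ on every text for $L$ extending $\sigma$, so $h_j=L$.

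Claim 2. $HYB_{k,m}\subseteq s\text{-}LIM$.

We adapt the proofs of Theorems 2 and 3 in [13]. Let $M$ be a $(k,m)$-learner. Say that a non-empty $\sigma$ *passes* a finite set $F\ne\emptyset$ if $M$, after $\sigma$, keeps its hypothesis while reading $F$ in increasing order followed by $2^{|\sigma|+\mathrm{card}(F)}$ copies of $\max F$. On input $T$, the set-driven learner inspects the first $\mathrm{card}(T)$ sequences in a fixed enumeration. It takes the first $\sigma$ with $\sigma^+\subseteq T$ that passes all non-empty $F\subseteq T$, and outputs $M$'s hypothesis on $\sigma$. If there is none, it conjectures $T$.

Suppose that $L$ is finite and $\sigma$ passes $L$. During the repetitions the set of past data is fixed, and some memory recurs. Thus $M$ would keep its hypothesis under infinitely many repetitions, and the hypothesis is correct.

If $L$ is infinite, a locking sequence passes all its finite subsets. The learner converges to the hypothesis of the first sequence from $L$ that does so. This hypothesis is correct, since $M$ keeps it on the increasing text for $L$. Proposition 1 completes the proof. ∎

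Claim 2 does not use the bounds $k$ and $m$. So even unbounded finite example memory gives only $CONSV$, and the identity $BEM_*=LIM$ noted in passing in [13] should read $BEM_*=CONSV$.

The learner above decides membership in its hypotheses, which is impossible for r.e. languages. The next lemma allows us to keep a state in the examples themselves.

LEMMA 1. *There is a recursive map $c$ from two-element subsets of $\mathbb N$ to $\mathbb N$ with the following property. For every infinite r.e. set $L$ and all $s,b$, there is an interval $[a,a')$ with $a>b$ that meets $L$ and satisfies $c(\{y,x\})=s$ whenever $a\le y<a'\le x$.*

*Proof.* Let $(e_i,s_i)_{i\in\mathbb N}$ effectively list every pair infinitely often. Put $a_0=0$. Let $a_{i+1}$ be the least $t>a_i$ such that $W_{e_i,t}$ meets $[a_i,t)$, and let $a_{i+1}=a_i+1$ if there is none. Define $a_i^x$ by the same recursion, admitting only $t\le x$. These numbers are computable. For $y<x$, set $c(\{y,x\})=s_i$, where $a_i^x\le y<a_{i+1}^x$.

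If $x\ge a_{i+1}$, induction gives $a_j^x=a_j$ for all $j\le i+1$. Hence $[a_i,a_{i+1})$ is as required whenever $i>b$, $W_{e_i}=L$ and $s_i=s$. ∎

THEOREM 2. *Every class of infinite languages in $LIM^{re}$ belongs to $HYB^{re}_{3,1}$.*

*Proof.* Let $M$ learn the class. Identify numbers with *states* $(\sigma,i)$, where $\sigma$ is a finite sequence and $i\in\mathbb N$. A memory with one element represents the state $(\varepsilon,0)$. A larger memory represents the color of its two smallest elements. The largest datum is always stored.

Stage 0. Store $x_0$ and output $0$.

Stage $n\ge1$. Let the memory represent $(\sigma,i)$, and let $z$ be its maximum. Ask for $\pi_1(i)$. Put $s'=(\sigma\cdot\pi_1(i),i+1)$ if the answer is positive, and $s'=(\sigma,i+1)$ otherwise.

If $x_n\ne z$ and $c(\{x_n,z\})=s'$, the new memory is $\{x_n,z\}$. Otherwise it consists of $\max\{x_n,z\}$ and, if there were at least two stored elements, the two smallest of them. In the latter case the state is unchanged. Output $M$'s last hypothesis on the sequence in the new state, or $0$ if there is none.

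Consider any text for an infinite r.e. language $L$. We claim that $\{x_n,z\}$ takes each color $s$ infinitely often. At any time, choose an interval $[a,a')$ for $s$ by Lemma 1, above all data so far. Let $y$ be the first of its elements to appear. If the maximum is then at least $a'$, color $s$ occurs at once. Otherwise the maximum stays in $[a,a')$ until a datum $x\ge a'$ arrives, and color $s$ occurs at that stage.

If the learner remained in one state forever, the answer to its query would become constant, and so would $s'$. This contradicts the claim. Thus $i$ runs through $\mathbb N$, and every element of $L$ is eventually asked for after it has appeared. The sequences $\sigma$ therefore form a text for $L$, and the learner converges as $M$ does on that text. ∎

This learner never reads its last hypothesis. After an initial default guess, it reproduces with delay the hypotheses of $M$ on another text for $L$. The simulation therefore works for every hypothesis space, including one-one spaces, and also for behaviorally correct and vacillatory learning.

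### 3.2. *On the Limitations of Two Examples*

The third example above serves only to find the next pair. We now show that it cannot be saved.

THEOREM 3. *There is a class $\mathcal C\in LIM^{re}$ of infinite languages such that $\mathcal C\notin HYB^{re}_{2,m}$ for all $m$.*

*Proof.* Let $V_n=\{\langle n,x\rangle\mid x\in\mathbb N\}$. For $n\ge1$ we call $V_n$ a *column*. It is *full* in $D$ if $\mathrm{card}(D\cap V_n)>n$. A set or sequence without a full column is *innocent*. Put $\mathcal C=\mathcal C_0\cup\mathcal C_1$, where

- $\mathcal C_0$ consists of the infinite innocent sets $W_e$ with $W_e\cap V_0=\{\langle0,e\rangle\}$;
- $\mathcal C_1$ consists of the infinite recursive sets $L$ having a last full column $V_n$ such that the $(n+1)$st smallest element of $L\cap V_n$ bounds some index of the characteristic function of $L$.

The plan is to fill a column without a two-example learner noticing. We shall repeatedly bring its memory into agreement with many innocent runs, so many that its queries cannot rule them all out.

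Claim 1. $\mathcal C\in LIM^{re}$.

While the data are innocent, conjecture the $e$ with $\langle0,e\rangle$ among them, once it appears. For $L\in\mathcal C_1$, the bound $b$ is found in the limit. We then amalgamate programs, following Freivalds and Wiehagen [6]. Say that $i$ accepts $x$ if $\varphi_i(x)=1$, and rejects $x$ if $\varphi_i(x)$ halts with another value. Let $A$ be the set of $i\le b$ rejecting no element of $L$. Let $B$ be the set of $i\in A$ accepting nothing that a member of $A$ rejects. Both sets are found in the limit. A correct program belongs to $B$, and hence the members of $B$ together accept exactly $L$. This proves Claim 1.

Suppose that a $(2,m)$-learner $M$ learns $\mathcal C$, where $m\ge1$. Given a finite $D$ and a column $V_n$ above all those meeting $D$, the recursion theorem provides an $e$ deciding $D\cup(V_n\cap[e,\infty))$. This set is in $\mathcal C_1$, so $M$ is defined on every finite sequence.

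Claim 2. *There is an innocent $\sigma$ after which $M$ keeps its hypothesis on every innocent extension by column elements.*

By the recursion theorem, let $W_e$ enumerate the sequence built as follows. Start with $\langle0,e\rangle$. Repeatedly search for an innocent extension by column elements that causes a mind change, and then append an element of an unused column. If every search succeeds, $M$ diverges on a text for $W_e\in\mathcal C_0$. So some search fails, which proves Claim 2.

Fix $\sigma$, and let $h$ be $M$'s hypothesis on it. A *run* is an extension $\gamma$ of $\sigma$ by column elements along which $M$ keeps $h$. Its final memory is $\mathrm{mem}(\gamma)$.

A *reservoir* is an infinite recursive subset of a column. A *route* is a finite increasing sequence from one column. Concatenated routes are always required to form a route, and "beyond $\rho$" means larger than all elements of $\rho$. We often use *thinning*: if for each relevant route $\rho$ a decidable condition on $(\rho,z)$ holds for almost all $z\in R$, then choosing elements one at a time yields a reservoir in $R$ on whose routes $\rho z$ it always holds.

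Claim 3. *Let $\gamma$ be a run in which no column from $V_n$ onward is full. Every reservoir $R\subseteq V_n$ contains a route $\rho$ such that $\gamma\rho$ is not a run.*

For any $a$, the recursion theorem gives an $e$ deciding $\gamma^+\cup(R\cap[a+e,\infty))$. This set is in $\mathcal C_1$. If the claim failed, it would equal $W_h$ for every large $a$, which is impossible.

Put $\ell=2m+4$, and call any $s\ge\ell+3$ a *scale*. A run $\gamma$ is *$s$-viable* in $V_n$ if $n>13s$, if $\gamma^+$ meets no column from $V_n$ onward, and if $\gamma\rho$ is a run for every route $\rho$ from $V_n$ of length at most $13s$.

Claim 4. *Let $\gamma$ be $s$-viable in $V_n$. Let $\delta=\gamma\pi$, where $\pi$ is a route from $V_n$ of length at most $12s$, and let $R\subseteq V_n$ be a reservoir beyond $\pi$.*

(a) *$\mathrm{mem}(\delta z)\ne\mathrm{mem}(\delta)$ for almost all $z\in R$.*

(b) *There is a route $\rho$ from $R$ with $1\le|\rho|\le\ell$ and last element $x$ such that $\mathrm{mem}(\delta\rho z)\subseteq\{x,z\}$ for infinitely many $z\in R$.*

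For (a), suppose that infinitely many $z$ leave the memory unchanged. Let $q(z)$ be the set queried on input $z$. Take a maximal set $P$ contained in $q(z)$ for infinitely many of these $z$, and retain just those $z$ with $P\subseteq q(z)$ and $z\notin P$. Each retained element is queried by only finitely many retained elements. Thin until no element is queried by a later one. Then every route leaves memory and hypothesis unchanged, contrary to Claim 3.

Suppose that (b) fails. Using (a), thin $R$ so that along routes of length at most $\ell+1$ every step changes the memory, and from the second step on the memory is never contained in the last two elements. Let $z_0=\min R$ and $\delta'=\delta z_0$. Exactly one element $y$ of $\mathrm{mem}(\delta)$ survives $z_0$. By induction, along routes of length at most $\ell$ after $\delta'$:

(∗) each input $x$ leaves $h$ unchanged and leads to memory $\{y\}$ or $\{y,x\}$, and it leads to $\{y,x\}$ if the memory was $\{y\}$.

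By the pigeonhole principle, effectively choose blocks $B_1<B_2<\cdots$ in $R$ beyond $z_0$, each of size $2m+2$, with the following property. For each route $\tau$ from earlier blocks with $|\tau|<\ell$, the truth of $\mathrm{mem}(\delta'\tau x)=\{y\}$ is the same for all $x\in B_i$. We show by induction on $j$ that (∗) holds along every route $x_1\dots x_j$ of block maxima. This contradicts Claim 3.

Let $j>\ell$. Choose $i\in\{j-2,j-1\}$ such that the memory after $x_i$ is $\{y,x_i\}$. Let $Q$ be the set of at most $2m$ elements queried in steps $i+1,\dots,j$. Let $Y$ list $Q\cap\{x_1,\dots,x_{i-1}\}$ increasingly. If $Yx_i$ does not lead to $\{y,x_i\}$, choose $x'\notin Q$ below $x_i$ in its block. Then $Yx'$ leads to $\{y\}$, and $Yx'x_i$ leads to $\{y,x_i\}$. In either case, append $x_{i+1},\dots,x_j$. The resulting route has length at most $\ell$, and its last steps are those of the original route. This proves Claim 4.

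Next we classify the short-term behavior of runs. Fix a scale $s$, a run $\delta$ and a reservoir $R$. All routes in the following definitions are taken from $R$.

For $j\in\{1,2\}$, say that $\delta$ *$j$-collapses within $N$* in $R$ if there are a finite set $P$ of routes of length at most $N$ and a reservoir $Z\subseteq R$ beyond them such that, for every route $z_1\dots z_j$ from $Z$, some $\rho\in P$ satisfies $\mathrm{mem}(\delta\rho z_1\dots z_j)=\{z_1\}$.

Consider pairs $(\rho,G)$, where $|\rho|\le2s$ and $G\subseteq R$ is finite, non-empty and beyond $\rho$. A set $\mathcal G$ of such pairs is *rich* if, for every such $\rho$, every reservoir in $R$ contains a $G$ with $(\rho,G)\in\mathcal G$. Say that $\delta$ *kicks* in $R$ if every rich r.e. set contains a pair $(\rho,G)$ for which infinitely many $z\in R$ satisfy
$$\mathrm{mem}(\delta\rho vz)=\{v,z\}\quad\text{for all }v\in G.$$

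We consider four properties of $\delta$ on $R$. Here $J$ ranges over routes of length at most $s$, and $R'$ over reservoirs in $R$ beyond $J$.

**(C$_j$)**, $j=1,2$. For all $J$ and $R'$, the run $\delta J$ $j$-collapses within $7s$ in $R'$.

**(H)** The run $\delta$ neither 1-collapses nor 2-collapses within $s$ in $R$. Moreover, there is an r.e. set $\mathcal A$ of triples $(J,x,P)$, where $P$ is a finite set of routes beyond $J$ that contain $x$ and have length at most $4s$, such that

- (H1) for all $J$ and $R'$, there is $(J,x,P)\in\mathcal A$ with $x$ and all routes of $P$ in $R'$;
- (H2) for each $(J,x,P)\in\mathcal A$ and almost all $z\in R$, some $\rho\in P$ satisfies $\mathrm{mem}(\delta J\rho z)=\{x,z\}$.

**(K)** No route $\rho$ of length at most $4s$ has $\mathrm{mem}(\delta\rho)=\{x\}$ with $x\in\rho^+$. Moreover, $\delta J$ kicks in $R'$ for all $J$ and $R'$.

Each property passes to smaller reservoirs. We use them only for $\delta=\gamma\pi$ with $\gamma$ $s$-viable and $|\pi|\le4s$. By Claim 4(a), an empty memory becomes $\{z\}$ for almost all $z$. Together with Claim 4(a) itself, this gives two observations.

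Observation 1. Suppose that $\delta$ does not 1-collapse within $N\le7s$, and $|\rho|<N$. Then $\mathrm{mem}(\delta\rho z)\not\subseteq\{z\}$ for almost all $z$. In particular, memory $\{x\}$ after $\rho$ becomes $\{x,z\}$ for almost all $z$.

Observation 2. Suppose that the first half of (K) holds. Then no route shorter than $4s$ empties the memory. If $|\rho|\le3s+2$ and $\mathrm{mem}(\delta\rho)=\{v,u\}\subseteq\rho^+$, then almost every $z$ leads to $\{v,z\}$ or $\{u,z\}$.

For one of the four properties $T$, say that $\gamma$ *has type $T$ on $R$* at scale $s$ if every reservoir in $R$ contains a route $\pi$ with $|\pi|\le4s$ and a reservoir beyond $\pi$ on which $\gamma\pi$ satisfies $T$.

Claim 5. *If $\gamma$ is $s$-viable in $V_n$, then every reservoir in $V_n$ contains a reservoir on which $\gamma$ has a type at scale $s$.*

It suffices to find, in every reservoir, some $\pi$ and some smaller reservoir for at least one property. For if the claim failed, we could shrink four times to exclude all four.

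Start with $\delta=\gamma$. If (C$_1$) holds, we are done. Otherwise append an offending $J$ to $\delta$ and pass to the offending $R'$. Do the same with (C$_2$). Now $\delta$ neither 1-collapses nor 2-collapses within $6s$. At most two more routes $J$ will be appended, so the first requirement of (H) holds from now on.

Suppose that for all $J$ and $R'$ some route $\rho$ from $R'$ of length at most $4s$ has $\mathrm{mem}(\delta J\rho)=\{x\}$ with $x\in\rho^+$. Then the triples $(J,x,\{\rho\})$ establish (H), by Observation 1. Otherwise append an offending $J$ and shrink again. The first half of (K) now holds.

If the second half fails, there are $J_0$, $R_0$ and a rich r.e. set $\mathcal G$ showing that $\delta_0=\delta J_0$ does not kick in $R_0$. Let $\mathcal A$ consist of all triples $(J,x,\{\rho u\mid u\in G\})$ such that $(J\rho,G)\in\mathcal G$, the route $\rho$ ends in $x$, and $\mathrm{mem}(\delta_0J\rho u)=\{x,u\}$ for all $u\in G$.

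Given $J$ and $R'$, Claim 4(b) and Observation 2 provide $\rho$ and a reservoir of such elements $u$. Richness then gives (H1). For a triple in $\mathcal A$ and almost all $z$, some $u\in G$ has $\mathrm{mem}(\delta_0J\rho uz)\ne\{u,z\}$, by the choice of $\mathcal G$. By Observation 2 this memory is $\{x,z\}$, which gives (H2). So $\delta_0$ satisfies (H) on $R_0$, and Claim 5 is proved.

We now measure how well a run imitates innocent ones. A *cone* is a pair $\Gamma=(\beta,b)$, where $\beta$ is an innocent run meeting no column from $V_b$ onward. Its *members* are the runs that extend $\beta$ by elements of those columns. A *subcone* is a cone $(\beta',b')$ with $\beta'$ a member of $\Gamma$ and $b'\ge b$.

A pair $(S,D)$ of finite sets is *$r$-safe* in $\Gamma$ if, for every $Q$ with $\mathrm{card}(Q)\le r$, some innocent member $\omega$ satisfies $\mathrm{mem}(\omega)=S$ and $\omega^+\cap Q=D\cap Q$. We call $\omega$ a *witness*. A run $\gamma$ is $r$-safe if $(\mathrm{mem}(\gamma),\gamma^+)$ is. Three facts are needed.

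(S1) Finitely many witnesses suffice, and hence $r$-safety is r.e. Indeed, take one witness $\omega$. A set $Q$ for which it fails contains an element $x$ of the finite set $\omega^+\triangle D$. For each such $x$, apply induction on $r$ to the witnesses agreeing with $D$ at $x$. Whether a given finite family suffices is decidable.

(S2) Let $(S,D)$ be $r$-safe, $r\ge m$, with witnesses that stay innocent when $z$ is appended. Then $M$, given $h,S,z$ and answers according to $D$, keeps $h$ and computes an $S'$ such that $(S',D\cup\{z\})$ is $(r-m)$-safe. To see this, add the queried elements to $Q$.

(S3) If $(S,D_0),\dots,(S,D_r)$ are $r$-safe and the sets $D_i\triangle D$ are pairwise disjoint, then $(S,D)$ is $r$-safe. Indeed, every $Q$ misses one of these sets.

A member of $\Gamma$ is *$s$-strong* in $\Gamma$ if it is $(13m+1)s$-safe there. By (S1) and (S2), it is then $s$-viable in almost all columns.

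For each column, list all pairs $(\gamma,s)$ with $\gamma$ $s$-viable in it. By Claim 5, choose a descending chain of reservoirs that fixes a type for each pair in turn. Fix also a nonprincipal ultrafilter on the set of columns. *The type* of an $s$-strong run at scale $s$ is the type assigned to it on a set of columns in the ultrafilter. Consequently, any finitely many strong runs have their types on a common reservoir, in arbitrarily high columns. These choices need not be effective.

Start with a cone based on $\sigma$ and treat the four types $T$ in turn. If some subcone has, for all sufficiently large $s$, no $s$-strong run of type $T$ at scale $s$, pass to that subcone. This property persists in further subcones. We obtain a cone $\Gamma=(\beta,b)$ and a scale $s_0$ such that:

(∗∗) If an $s_0$-strong run in $\Gamma$ has type $T$ at scale $s_0$, then every subcone has, for arbitrarily large $s$, an $s$-strong run of type $T$ at scale $s$.

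Put $r=(13m+1)s_0+m$ and $p=r+m+1$. The next claim says that safety can always be restored.

Claim 6. *Let $\gamma$ be $s_0$-strong in $\Gamma$, and let $n\ge b$. Suppose that $F=\gamma^+\cap V_n$ has at least $p$ elements, and that $\gamma^+\setminus\{w\}$ is innocent for each $w\in F$. Then there is a non-empty route $\tau$ such that $\gamma\tau$ is an $r$-safe run in $\Gamma$, with witnesses meeting $V_n$ in proper subsets of $F$. The route lies in a column above all those meeting $\gamma^+$, and does not fill it.*

Let $T$ be the type of $\gamma$ at scale $s_0$, and choose distinct $w_1,\dots,w_p\in F$. Let $\beta_i$ be a member of $\Gamma$ with range $\gamma^+\setminus\{w_i\}$. It exists by Claim 2. Apply (∗∗) successively to subcones $(\beta_i,b_i)$, with $b_i$ above all columns used so far. This gives $s_i$-strong runs $\gamma_i$ of type $T$ at scales $s_i\ge\max\{13s_0,r+m\}$. The sets $\gamma_i^+\triangle\gamma^+$ are pairwise disjoint.

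Fix finite witness families for the $\gamma_i$ in their subcones. Choose a reservoir on which $\gamma$ and all $\gamma_i$ have type $T$, in a column that lies above these witnesses and in which all these runs are viable. Successively choose routes $\pi_i$, shrinking the reservoir beyond each. We obtain a reservoir $R$ on which every $\delta_i=\gamma_i\pi_i$ satisfies $T$ at scale $s_i$. By (S2) and (S3) we have:

(M) Let $\tau,\tau_1,\dots,\tau_p$ be routes from $R$ with $\tau^+\subseteq\tau_i^+$, $|\tau_i|<9s_i$ and $\mathrm{mem}(\delta_i\tau_i)=S$ for all $i$. If the sets $\tau_i^+\setminus\tau^+$ are pairwise disjoint, then $(S,\gamma^+\cup\tau^+)$ is $(r+m)$-safe.

The witnesses in (M) meet $V_n$ in sets $F\setminus\{w_i\}$, and stay innocent when one more element of $R$ is appended. We distinguish three cases.

Case 1. $T$ is (C$_j$).

Choose $\pi$ in $R$, with $|\pi|\le4s_0$, such that $\gamma\pi$ $j$-collapses within $7s_0$, with routes $P$ and reservoir $Z$ in $R$. For each $\rho\in P$ and each $i$ in turn, apply (C$_j$) to $\delta_i$ with $J=\pi\rho$, and replace $Z$ by the reservoir of the resulting collapse. Routes obtained in different turns are disjoint. Take $z_1\dots z_j$ from the final $Z$, and $\rho\in P$ with $\mathrm{mem}(\gamma\pi\rho z_1\dots z_j)=\{z_1\}$. Then (M) applies to $\tau=\pi\rho z_1\dots z_j$ and $S=\{z_1\}$.

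Case 2. $T$ is (K).

Choose $\pi$ and $R'$ in $R$ such that $\gamma\pi$ satisfies (K) on $R'$. For a route $\rho$ from $R'$ with $|\rho|\le2s_0$, we define certain finite subsets of $R'$ beyond $\rho$, called *$\rho$-hubs*. A hub of order 0 is a singleton. A hub of order $i\ge1$ is a union $\lambda^+\cup G'\cup G''$, where $\lambda$ is a route of length at most $2s_i$, the sets $G',G''$ are hubs of order $i-1$, the three parts follow one another in this order, and
$$\mathrm{mem}(\delta_i\pi\rho\lambda vu)=\{v,u\}\quad\text{for all }v\in G',\ u\in G''.$$
Being a hub is decidable, uniformly in $\rho$.

Every reservoir in $R'$ beyond $\rho$ contains hubs of all orders up to $p$. Indeed, by induction the pairs $(\lambda,G')$ with $G'$ of order $i-1$ form a rich set there. Since $\delta_i\pi\rho$ kicks, one such pair has a reservoir of suitable elements $u$. Choose $G''$ inside it.

Let $G$ be a hub of order $i$. We assert that for almost all $z\in R'$ there are $v\in G$ and routes $\lambda_1,\dots,\lambda_i$ from $G$, all containing $v$ and otherwise pairwise disjoint, such that
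$$\mathrm{mem}(\delta_j\pi\rho\lambda_jz)=\{v,z\}\quad(1\le j\le i).$$
This is trivial for $i=0$. For $i\ge1$, Observation 2 shows that on almost every input $z$, each of the memories $\{v,u\}$ above keeps exactly one of its elements, together with $z$. Either every $v\in G'$ is kept against some $u\in G''$, or some $v$ is dropped against all $u$. In the latter case every $u\in G''$ is kept against that $v$. So on one side *every* element is kept against some partner. Apply the induction hypothesis to that side. Let $\lambda_i$ consist of $\lambda$, the element obtained, and its partner. Apart from the element obtained, this route lies outside the chosen side, and the assertion follows.

Finally, the pairs $(\rho,G)$ with $G$ a $\rho$-hub of order $p$ form a rich set. Since $\gamma\pi$ kicks, one of them admits infinitely many $z$ such that $\mathrm{mem}(\gamma\pi\rho vz)=\{v,z\}$ for all $v\in G$. Take a large such $z$ and the $v$ given by the assertion. Then (M) applies to $\tau=\pi\rho vz$.

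Case 3. $T$ is (H).

We first construct reservoirs $R=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_p$ with the following property. For every route $Jvz$ from $Z_i$ with $|J|\le s_i$, there is a route $\lambda$ from $Z_{i-1}$ of length at most $4s_i$, meeting $Z_i$ exactly in $v$, such that $\mathrm{mem}(\delta_iJ\lambda z)=\{v,z\}$.

Choose the elements $x$ of $Z_i$ one at a time. Along with $x$, choose a triple $(J,x,P)$ from the set $\mathcal A$ of $\delta_i$ for every route $J$ of at most $s_i$ earlier elements. Require that $x$ and these routes lie in $Z_{i-1}$ beyond everything chosen before, and that $x$ can serve as $z$ in (H2) for all earlier triples. These requirements hold in a tail of $Z_{i-1}$. By (H1), the elements possessing a triple for the first $J$ in this tail form an infinite r.e. set, which contains a reservoir. Treat the next $J$ inside that reservoir, and so on. Hence a suitable choice exists, and it can be found by search.

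The extra elements used for $\delta_i$ lie in $Z_{i-1}\setminus Z_i$. Thus (M) gives:

(†) $(\{v,z\},\gamma^+\cup J^+\cup\{v,z\})$ is $(r+m)$-safe for every route $Jvz$ from $Z_p$ with $|J|\le13s_0$.

Choose $\pi$ and $R'$ in $Z_p$ such that $\delta=\gamma\pi$ satisfies (H) on $R'$. By Claim 4(b) and Observation 1, there is a route $\rho$ with $|\rho|\le\ell$, ending in some $v$, such that $\mathrm{mem}(\delta\rho z)$ is $\{v,z\}$ or $\{v\}$ for infinitely many $z\in R'$. If it is ever $\{v,z\}$, we are done by (†). So assume that it is $\{v\}$ on a reservoir $Z$.

Fix distinct $t_0,\dots,t_m\in Z$. By Observation 1, after passing to a tail of $Z$ we have $\mathrm{mem}(\delta\rho t_jz)=\{v,z\}$ for all $j$ and all $z\in Z$. Put $D=(\delta\rho)^+$. For $z<z'$ in $Z$, let $o(z,z')$ be the memory that $M$ computes from $\{v,z\}$ on input $z'$, with answers according to $D\cup\{z\}$. By (†) and (S2), the pair $(o(z,z'),D\cup\{z,z'\})$ is $r$-safe.

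This step fails to query some $t_j$, and for that $j$ we have $o(z,z')=\mathrm{mem}(\delta\rho t_jzz')$. By Claim 4(a) and Observation 1, for fixed $z$ the values $\{v,z\}$, $\{z'\}$ and $\emptyset$ occur only finitely often. Four values remain.

- If $o(z,z')=\{z,z'\}$ for some pair, then $\delta\rho t_jzz'$ is $r$-safe by (†).
- If, for some $z$, the value $\{v,z'\}$ occurs infinitely often, take a large such $z'$. By Observation 1, $\delta\rho zz'$ has this memory, so it is $r$-safe.
- If, for some $z$, the value $\{v\}$ occurs infinitely often, then $\delta\rho z$ is $r$-safe by (S3).
- Otherwise, thinning makes $o(z,z')=\{z\}$ for all pairs. The routes $\rho t_j$ then show that $\delta$ 2-collapses within $s_0$, contrary to (H).

This proves Claim 6.

To finish, take $n\ge\max\{b,p\}$ and append $n$ distinct elements of $V_n$ to $\beta$. The resulting run is innocent, and so it is its own witness. Claim 6 extends it to an $r$-safe run $\gamma$ whose witnesses have fewer than $n$ elements in $V_n$. By (S2), for every new $w\in V_n$ the sequence $\gamma w$ is an $s_0$-strong run. Its only full column is $V_n$, with exactly $n+1$ elements.

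Claim 6 can now be applied forever. By (S1), each extension can be found by search. The extensions lie in increasing columns and fill none. They form a text for an infinite language $L_w$, decidable uniformly in $w$, on which $M$ converges to $h$. For every large $a$, the recursion theorem gives an $e$ deciding $L_w$ for $w=\langle n,a+e\rangle$. Then $L_w\in\mathcal C_1$. Infinitely many different languages arise in this way, and all would have to equal $W_h$, a contradiction. ∎

The class $\{\mathbb N\setminus\{x\}\mid x\in\mathbb N\}$ cannot be learned with bounded example memory alone. This is [13, Theorem 5, Claim 2], whose counting argument does not depend on the hypothesis space. Hence the threshold is exact in both parameters.

COROLLARY 4. *$HYB^{re}_{k,m}$ contains every class of infinite languages in $LIM^{re}$ if and only if $k\ge3$ and $m\ge1$.*

### 3.3. *The Effect of Finite Languages*

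Theorem 1 uses decidable hypotheses, and Theorem 2 uses an endless supply of new examples. Without both, the resources cannot be traded at all.

THEOREM 5. *$HYB^{re}_{k',m'}\subseteq HYB^{re}_{k,m}$ if and only if $k'\le k$ and $m'\le m$.*

*Proof.* It suffices to show that $HYB^{re}_{k,m}$ contains neither (i) $HYB^{re}_{k+1,0}$ nor (ii) $HYB^{re}_{0,m+1}$. Regard the data as a symbol $\#$ and triples $(e,i,u)$, with *label* $e$ and *block* $i$. Certain sets of data with a common label and block are *triggers*.

(i) Here $u$ is a *point* from $\mathbb N$, or a *probe* $(I_0,\dots,I_k)$ of pairwise disjoint finite sets of points. A trigger consists of a probe and one point from each $I_j$. Learner $A$ stores the $k+1$ greatest data in a recursive order that compares blocks first. It detects a trigger when its memory and the current datum form one.

(ii) Here $u=(a,j)$, with a *cell* $a\in\mathbb N$ and $0\le j\le m+1$. A trigger consists of two data differing only in $j$. Learner $A$ detects triggers by asking for the $m+1$ partners of the current datum.

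Let $g$ be recursive with $W_{g(e,i)}=\{x\mid\langle i,x\rangle\in W_e\}$. Learner $A$ first outputs $g(e,0)$, where $e$ is the first label. On detecting a trigger with label $e$ and block $i$, it changes to $g(e,i+1)$. After seeing $\#$, it permanently outputs a reserved index for the whole domain. Let $\mathcal C$ be the class that $A$ learns, and suppose that a $(k,m)$-learner $M$ learns $\mathcal C$. Since the whole domain is in $\mathcal C$, $M$ is defined on all sequences.

By the recursion theorem, choose $e$ as follows, using only data with label $e$. The set $W_{g(e,0)}$ is the range of a sequence that starts with one datum and is repeatedly prolonged by searching for a trigger-free extension causing a mind change. To enumerate $W_{g(e,i+1)}$, take the sequence $\sigma$ obtained after $i$ steps of this process, and search for a sequence $\tau$ from block $i$ such that

- $\tau^+$ is a trigger in (i), or contains one in (ii); and
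- after $\sigma$, $M$ keeps its hypothesis through $\tau$ and $2^{k+1}$ further copies of its last element.

If $\tau$ is found, enumerate $(\sigma\tau)^+$. Some memory recurs during these repetitions, so $M$ keeps its hypothesis if they continue forever.

The first process must stop at some $\sigma$, for otherwise $M$ diverges on $W_{g(e,0)}\in\mathcal C$. We show that $\tau$ exists for all large $i$. The languages $W_{g(e,i+1)}$ are then distinct members of $\mathcal C$, each with a text on which $M$ converges to the same hypothesis. This is a contradiction.

For (i), present $k+1$ increasing points of block $i$ after $\sigma$. Color the tuple by the positions and the elements of $\sigma^+$ that are finally stored. Ramsey's theorem [15] gives an infinite homogeneous set, and some position is not stored. Put $q=m(1+2^{k+1})$. Fix the other points so as to leave $2q+2$ choices for this *free* point. All choices give the same memory. Now present the probe that has $q+1$ of these choices at the free position and the fixed singletons elsewhere, followed by its repetitions. Answer all queries as if no free point had been shown.

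At most $q$ queries are made. At each step, some choice outside the probe is still unqueried. Thus the computation agrees with one on a trigger-free sequence, and there is no mind change. An unqueried choice inside the probe gives $\tau$.

For (ii), split an increasing tuple of $(k+1)(m+1)$ cells into $k+1$ consecutive groups. Present the $j$th cell $a$ of each group as $(a,j)$, for $1\le j\le m+1$. On a homogeneous set as above, some *free* group contributes nothing to the memory. Put
$$t=m2^{k+1}+1,\qquad q=m(t+2^{k+1})<(m+1)t.$$
Fix the other groups, leaving room in the homogeneous set for cells $a_1<\dots<a_t$ with more than $q+m$ further cells in each gap and at both ends. Present $(a_1,0),\dots,(a_t,0)$ and the repetitions. Answer as if the free group had not been shown.

At each step, the free group can be placed on unqueried cells within one gap, so again there is no mind change. Some $(a_l,j)$ with $j\ge1$ is never queried. Place the free group so that it contains this element and otherwise uses unqueried cells from the adjacent gaps. This gives $\tau$. ∎

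## 4. CONCLUSIONS AND OPEN PROBLEMS

Example memory and feed-back are incomparable, but in two broad settings their combination has a strongest form of constant size. For indexable classes it is enough to store the largest example and ask one question per step. For infinite r.e. languages, exactly three stored examples are needed to remove all loss from incremental processing.

Two questions remain. First, the simulation in Theorem 2 may wait very long for a suitable pair. Which classes admit a simulation with polynomial delay? Second, what are the inclusions among the types $HYB^{re}_{k,m}$ for infinite languages when $k\le2$? In particular, does every additional query help a learner that stores exactly two examples?

## 5. REFERENCES

1. D. Angluin, Inductive inference of formal languages from positive data, *Information and Control* **45** (1980), 117–135.
2. L. Blum and M. Blum, Toward a mathematical theory of inductive inference, *Information and Control* **28** (1975), 125–155.
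3. J. Case, S. Jain, S. Lange and T. Zeugmann, Incremental concept learning for bounded data mining, *Information and Computation* **152** (1999), 74–110.
4. J. Case, S. Jain, Y. S. Ong, P. Semukhin and F. Stephan, Automatic learners with feedback queries, *Journal of Computer and System Sciences* **80** (2014), 806–820.
5. P. Cholak, M. Giusto, J. Hirst and C. Jockusch, Free sets and reverse mathematics, *in* "Reverse Mathematics 2001" (S. Simpson, Ed.), Lecture Notes in Logic, Vol. 21, 2005.
6. R. Freivalds and R. Wiehagen, Inductive inference with additional information, *Elektronische Informationsverarbeitung und Kybernetik* **15** (1979), 179–185.
7. M. Fulk, S. Jain and D. Osherson, Open problems in "Systems That Learn," *Journal of Computer and System Sciences* **49** (1994), 589–604.
8. E. M. Gold, Language identification in the limit, *Information and Control* **10** (1967), 447–474.
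9. S. Jain and E. Kinber, Iterative learning from texts and counterexamples using additional information, *Machine Learning* **84** (2011), 291–333.
10. C. Jockusch, Ramsey's theorem and recursion theory, *Journal of Symbolic Logic* **37** (1972), 268–280.
11. J. Kleinberg, A. Mehrotra, A. Saberi and G. Velegkas, On language generation in the limit with bounded memory, arXiv:2605.30324, 2026.
12. S. Lange and G. Grieser, On the power of incremental learning, *Theoretical Computer Science* **288** (2002), 277–307.
13. S. Lange and T. Zeugmann, Incremental learning from positive data, *Journal of Computer and System Sciences* **53** (1996), 88–103.
14. S. Lange and T. Zeugmann, Set-driven and rearrangement-independent learning of recursive languages, *Mathematical Systems Theory* **29** (1996), 599–634.
15. F. P. Ramsey, On a problem of formal logic, *Proceedings of the London Mathematical Society* **30** (1930), 264–286.
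16. D. Seetapun and T. Slaman, On the strength of Ramsey's theorem, *Notre Dame Journal of Formal Logic* **36** (1995), 570–582.
17. E. Specker, Ramsey's theorem does not hold in recursive set theory, *in* "Logic Colloquium '69," pp. 439–442, North-Holland, Amsterdam, 1971.
18. R. Wiehagen, Limes-Erkennung rekursiver Funktionen durch spezielle Strategien, *Elektronische Informationsverarbeitung und Kybernetik* **12** (1976), 93–99.
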